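# Strong Convergence for the Variational Inequality and the Generalized Equilibrium Problem: An Exact Condition on the Monotone Selection Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Kang, and Kwun proved strong convergence of a viscosity algorithm for a variational inequality and a generalized equilibrium problem linked by a strongly monotone surjection $\phi$. Their viscosity term $f$ is a contraction in the variable $\phi(x)$. We find the exact replacement for this hypothesis when $I-f$ is monotone and Lipschitz on a closed convex set of dimension at least three. Consider all data and all constant shifts of $f$ for which the selection problem has a nonempty bounded solution set. Some method based on operator evaluations, deterministic or randomized, converges strongly in the variable $\phi(x)$ in all these cases if and only if $I-f$ is strictly monotone and of class $(S_+)$. For nonexpansive $f$ this means that $I-f$ has a continuous inverse, and the original algorithm is then such a method. No error bound is assumed.

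## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. In the following definitions the constants are positive and $u,v$ range over $C$. A mapping $M:C\to H$ is called

(i) *nonexpansive* if $\|Mu-Mv\|\le\|u-v\|$, and *firmly nonexpansive* if $\|Mu-Mv\|^2\le\langle Mu-Mv,u-v\rangle$;

(ii) *monotone* if $\langle Mu-Mv,u-v\rangle\ge0$, and *strictly monotone* if this inequality is strict for $u\ne v$;

(iii) *$\nu$-strongly monotone* if $\langle Mu-Mv,u-v\rangle\ge\nu\|u-v\|^2$;

(iv) *$\gamma$-inverse strongly monotone* if $\langle Mu-Mv,u-v\rangle\ge\gamma\|Mu-Mv\|^2$;

(v) *$\zeta$-inverse strongly $\phi$-monotone*, for $\phi:C\to C$, if $\langle Mu-Mv,\phi(u)-\phi(v)\rangle\ge\zeta\|Mu-Mv\|^2$;

(vi) *of class $(S_+)$* if $v_k\rightharpoonup v$ and $\limsup_k\langle Mv_k,v_k-v\rangle\le0$ imply $v_k\to v$.

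Class $(S_+)$ is Browder's classical device for passing from weak to strong convergence [3]. In finite dimensions it contains every mapping.

Given $A,B:C\to H$, $\phi:C\to C$, and $\theta:C\times C\to\mathbb R$, let $\Delta$ be the set of all $x\in C$ such that
$$\langle Bx,\phi(v)-\phi(x)\rangle\ge0,\qquad \theta(\phi(x),v)+\langle A\phi(x),v-\phi(x)\rangle\ge0,\qquad\forall v\in C.\tag{1}$$
This problem was studied in [1, 2]. For an $L$-Lipschitz mapping $\varrho:C\to H$ and $\varsigma>0$, the *selection problem* asks for $x^*\in\Delta$ with
$$\langle\varsigma\varrho(x^*)-\phi(x^*),\phi(x)-\phi(x^*)\rangle\le0,\qquad\forall x\in\Delta.\tag{2}$$
Pan, Kang, and Kwun [1, Theorem 5] proved that their algorithm converges strongly to the solution of (2). They take $\phi$ to be weakly continuous, $\nu$-strongly monotone, and onto $C$, and their central assumption is $\varsigma L<\nu$. Put
$$f=\varsigma\varrho\circ\phi^{-1},\qquad G=I-f.\tag{3}$$
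The assumption $\varsigma L<\nu$ makes $f$ a contraction.

Earlier results beyond contractions fall into three groups. The first keeps a uniform kind of monotonicity for $G$. It includes Suzuki's extension [5] of Moudafi's method [4] to Meir–Keeler contractions, and Yamada's method [6] for strongly monotone Lipschitz operators. The second allows $f$ to be nonexpansive, or $G$ to be monotone, but restricts the operator that describes the constraint, through an error bound [7, 8] or a summability condition [9].

The third group is closest to our convergence theorems. It works in finite dimensions and obtains convergence to the solution set, or along subsequences, when $G$ is a gradient [10, 11], paramonotone [12], or monotone [13]. On the negative side, Zhang et al. [14] showed that zero-respecting first-order methods cannot approximate the value of a convex bilevel problem within a prescribed number of steps. That result does not exclude convergence in the limit.

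Two questions motivate this paper. For which $G$ does the algorithm of [1] converge with no regularity assumption on (1)? Could another algorithm handle more operators $G$? We answer them as follows, assuming that the solution set of (2) is nonempty and bounded in the variable $\phi(x)$.

First, the algorithm of [1] approaches this set in norm if $G$ is inverse strongly monotone and of class $(S_+)$ (Theorem 8). With one auxiliary sequence, monotonicity can replace inverse strong monotonicity when $C$ is bounded or $G$ is quadratically coercive (Theorem 9).

Second, let $G$ be monotone and allow constant shifts of $f$, which leave the hypothesis of [1] unchanged. Then class $(S_+)$ is necessary and sufficient for some method based on operator evaluations to approach the solution set for all data. If $\dim C\ge3$, convergence to a single solution is possible exactly when $G$ is also strictly monotone (Theorems 11 and 12). In particular, for $\varsigma L\le\nu$ the algorithm of [1] has such a guarantee whenever any method has one. To our knowledge, these characterizations are new.

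Several tools are borrowed. Examining the indices at which a distance fails to decrease follows Maingé [15]. The auxiliary sequence adapts the separable regularization of You and Mallada [16]. Hiding small pieces of a convex function from an algorithm goes back to Nemirovsky and Yudin [17], and smoothing such functions by infimal convolution appears in [18].

## 2. Preliminaries

We write $\operatorname{proj}_C$ for the metric projection onto $C$, which is firmly nonexpansive. For a continuous convex function $h$ on $H$, $\operatorname{prox}_hp$ is the minimizer of $h+\frac12\|\cdot-p\|^2$. The mapping $I-\operatorname{prox}_h$ is firmly nonexpansive, and its zeros are the minimizers of $h$ [19].

If $M$ is monotone, $q,w\in C$, and $v=q+t(w-q)$ with $0<t\le1$, then monotonicity at the pair $w,v$ gives
$$\langle Mv,v-q\rangle\le t\langle Mw,w-q\rangle.\tag{4}$$

The bifunction $\theta$ is subject to the usual conditions:

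(C1) $\theta(u,u)=0$;

(C2) $\theta(u,v)+\theta(v,u)\le0$;

(C3) $\limsup_{t\downarrow0}\theta(tw+(1-t)u,v)\le\theta(u,v)$;

(C4) $\theta(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [20]). *Under (C1)–(C4), for $\tau>0$ and $u\in H$ there is exactly one $z=R_\tau u\in C$ such that*
$$\theta(z,v)+\tfrac1\tau\langle v-z,z-u\rangle\ge0,\qquad\forall v\in C.\tag{5}$$
*The mapping $R_\tau$ is firmly nonexpansive.*

**Lemma 2** (see [19]). *A nonexpansive $T:C\to C$ has a closed convex fixed point set. If $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$, then $Tv=v$.*

**Lemma 3** (see [21, Chapter III]). *Let $G$ be monotone and continuous on a nonempty closed convex set $F$. The set of $q\in F$ with $\langle Gq,w-q\rangle\ge0$ for all $w\in F$ is closed and convex. It is nonempty if $F$ is bounded, or if there is $q_0\in F$ such that $\langle Gw,w-q_0\rangle>0$ for all $w\in F$ of large norm.*

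**Lemma 4.** *Let $a_n,t_n\ge0$, $\sum t_n=\infty$, and $a_{n+1}\le\max\{\varepsilon,a_n-t_n\}$ for large $n$. Then $a_n\le\varepsilon$ for large $n$.*

*Proof.* The sequence cannot stay above $\varepsilon$, because $\sum t_n=\infty$. Once it is at most $\varepsilon$, it remains so. ∎

**Lemma 5.** *A $\gamma$-inverse strongly monotone $G:C\to H$ is strictly monotone and of class $(S_+)$ if and only if it is injective and $G^{-1}$ is continuous on $G(C)$.*

*Proof.* For such $G$, injectivity is the same as strict monotonicity. If $v_k\rightharpoonup v$ and $\limsup\langle Gv_k,v_k-v\rangle\le0$, then $Gv_k\to Gv$. So continuity of $G^{-1}$ implies $(S_+)$.

Conversely, suppose that $Gw_k\to Gq$ and $\|w_k-q\|\ge\varepsilon>0$. Take $v_k\in[q,w_k]$ at distance $\varepsilon$ from $q$. Applying (4) to $G-Gq$ gives $\gamma\|Gv_k-Gq\|^2\le\varepsilon\|Gw_k-Gq\|\to0$. Along a subsequence, $v_k\rightharpoonup v$ and $\langle Gv_k,v_k-v\rangle\to0$. By $(S_+)$, $v_k\to v$. Thus $Gv=Gq$ and $v\ne q$, contrary to injectivity. ∎

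## 3. Main Results

The following assumptions hold throughout. The mapping $A$ is $\eta$-inverse strongly monotone, $\phi$ is $\nu$-strongly monotone and onto $C$, $B$ is $\zeta$-inverse strongly $\phi$-monotone, and $\varrho$ is $L$-Lipschitz. The bifunction $\theta$ satisfies (C1)–(C4), and $\Delta\neq\emptyset$. The parameters satisfy

(p1) $0<\inf\varpi_n\le\sup\varpi_n<2\zeta$ and $0<\inf\tau_n\le\sup\tau_n<2\eta$;

(p2) $\eta_n,\zeta_n\in[0,1]$, $\zeta_n\to0$, and $\sum(1-\eta_n)\zeta_n=\infty$.

**Algorithm 6.** Fix $\kappa\in[0,1]$ and $x_0,y_0\in C$. For $n\ge0$, compute
$$\begin{aligned}
u_n&=\operatorname{proj}_C[\phi(x_n)-\varpi_nBx_n],\qquad z_n=R_{\tau_n}(u_n-\tau_nAu_n),\\
\phi(x_{n+1})&=\eta_n\phi(x_n)+(1-\eta_n)\operatorname{proj}_C\big[\zeta_n\{\varsigma\varrho(x_n)+\kappa(y_n-\phi(x_n))\}+(1-\zeta_n)z_n\big],\\
y_{n+1}&=y_n+\kappa(1-\eta_n)\zeta_n(\phi(x_n)-y_n).
\end{aligned}\tag{6}$$
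For $\kappa=0$ this is the algorithm of [1].

Strong monotonicity gives
$$\nu\|x-x'\|\le\|\phi(x)-\phi(x')\|.\tag{7}$$
Hence $\phi$ is a bijection, $G$ is Lipschitz, and $B\phi^{-1}$ is $\zeta$-inverse strongly monotone. The proofs of Theorems 8 and 9 use $\varrho$ only through $G$.

Let $\Omega$ be the solution set of (2), and put $F=\phi(\Delta)$. Then
$$\Gamma:=\phi(\Omega)=\{q\in F:\langle Gq,w-q\rangle\ge0\ \ \forall w\in F\}.\tag{8}$$
We write $w_n=\phi(x_n)$, $\beta_n=1-\eta_n$, $\alpha_n=\beta_n\zeta_n$, and
$$U_n=\operatorname{proj}_C(I-\varpi_nB\phi^{-1}),\qquad V_n=R_{\tau_n}(I-\tau_nA),\qquad T_n=V_nU_n.$$
For every $n$, $F=\operatorname{Fix}U_n\cap\operatorname{Fix}V_n$. Finally, set
$$r_n(w)^2=\|w-U_nw\|^2+\|U_nw-T_nw\|^2,\qquad D_n(w,q)=\|w-q\|^2-\|T_nw-q\|^2.$$

**Lemma 7.** *The set $F$ is closed and convex. There is $\sigma\in(0,1]$ such that the following hold for all $w\in C$ and $q\in F$.*

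(a) $D_n(w,q)\ge\sigma r_n(w)^2$.

(b) $D_n(q+t(w-q),q)\le(1+1/\sigma)\,t\,D_n(w,q)$ *for* $0<t\le1$.

(c) *If $v_k\in C$, $v_k\rightharpoonup v$, and $r_{n_k}(v_k)\to0$, then $v\in F$.*

(d) *Put $g_n=Gw_n+\kappa(w_n-y_n)$ and $K_0=1+2/\sigma$. If $\zeta_n\le1/2$, then*
$$\|w_{n+1}-q\|^2\le\|w_n-q\|^2-\beta_n\Big[\tfrac14D_n(w_n,q)+2\zeta_n\langle g_n,w_n-q\rangle-K_0\zeta_n^2\|g_n\|^2\Big].\tag{9}$$

*Proof.* Let $\mathcal N(s)$ be the class of mappings $T$ satisfying
$$\|Tv-Tw\|^2\le\|v-w\|^2-s\|(v-Tv)-(w-Tw)\|^2.$$
Firmly nonexpansive mappings belong to $\mathcal N(1)$. Expanding the square gives $I-\tau A\in\mathcal N((2\eta-\tau)/\tau)$, and similarly for $B\phi^{-1}$. A composition of two members of $\mathcal N(s)$ belongs to $\mathcal N(s/2)$. By (p1), all $U_n,V_n,T_n$ therefore belong to one class $\mathcal N(\sigma)$. This gives (a) and, by Lemma 2, the assertion about $F$.

The mapping $M=I-T_n$ is monotone, and
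$$D_n(w,q)=2\langle Mw,w-q\rangle-\|Mw\|^2\ge\sigma\|Mw\|^2.\tag{10}$$
Hence $D_n(w,q)\le2\langle Mw,w-q\rangle\le(1+1/\sigma)D_n(w,q)$, and (b) follows from (4).

For (c), put $p=V_nw-w$ and $p'=V_0w-w$. Test each of the two inequalities (5) at the solution of the other, add them, and use (C2). This gives $\langle p'-p,p/\tau_n-p'/\tau_0\rangle\ge0$, so
$$(\|p'\|-\|p\|)(\|p'\|/\tau_0-\|p\|/\tau_n)\le0.$$
Thus $\|w-V_0w\|\le\max\{1,\tau_0/\tau_n\}\|w-V_nw\|$. The case $\theta=0$ gives the corresponding estimate for $U_0$ and $U_n$. Now apply Lemma 2 to $U_0$ along $v_k$, and to $V_0$ along $U_{n_k}v_k\rightharpoonup v$.

For (d), the point projected in the second line of (6) is $w_n-(1-\zeta_n)Mw_n-\zeta_ng_n$. By convexity of the squared norm, its squared distance from $q$ is at most
$$\|w_n-q\|^2-(1-\zeta_n)D_n(w_n,q)-2\zeta_n\langle g_n,w_n-q\rangle+2\zeta_n(1-\zeta_n)\|g_n\|\|Mw_n\|+\zeta_n^2\|g_n\|^2.$$
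By (10), the fourth term is at most $\frac12(1-\zeta_n)D_n(w_n,q)+\frac2\sigma\zeta_n^2\|g_n\|^2$. Nonexpansiveness of the projection and convexity now give (9). ∎

Our first theorem concerns the unmodified algorithm.

**Theorem 8.** *Let $\kappa=0$. Assume that $G$ is inverse strongly monotone, as is the case whenever $\varsigma L\le\nu$. Assume also that $G$ is of class $(S_+)$ and that $\Gamma$ is nonempty and bounded. Then*
$$\operatorname{dist}(\phi(x_n),\Gamma)\to0\qquad\text{and}\qquad\operatorname{dist}(x_n,\Omega)\to0.$$
*In particular, if (2) has exactly one solution, then $x_n$ converges strongly to it.*

*Proof.* If $\varsigma L\le\nu$, then $f$ is nonexpansive, so $G$ is $\frac12$-inverse strongly monotone. In general, let $\gamma$ be the constant of $G$.

For $q,q'\in\Gamma$, (8) gives $\langle Gq-Gq',q-q'\rangle\le0$. Hence $G$ has a constant value $g$ on $\Gamma$. By (8) again, $\langle g,\cdot\rangle$ is constant on $\Gamma$.

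Fix $\varepsilon>0$. We claim that there is $\delta>0$ with the following property. If $n\ge0$, $w\in C$, $q=\operatorname{proj}_\Gamma w$, and $\|w-q\|\ge\varepsilon$, then
$$\max\{D_n(w,q),\ \langle Gw,w-q\rangle\}\ge\delta\|w-q\|.\tag{11}$$
Otherwise, for each $k$ there are $n_k$, $w^k$, and $q_k=\operatorname{proj}_\Gamma w^k$ that violate (11) with $\delta=1/k$. Let $v_k\in[q_k,w^k]$ be at distance $\varepsilon$ from $q_k$. Then $\{v_k\}$ is bounded and $\operatorname{dist}(v_k,\Gamma)=\varepsilon$. By Lemma 7(b) and (4),
$$D_{n_k}(v_k,q_k)\to0,\qquad\langle Gv_k,v_k-q_k\rangle\le\varepsilon/k.$$
Pass to a subsequence with $v_k\rightharpoonup v$. By Lemma 7(a) and (c), $v\in F$. For any fixed $q\in\Gamma$,
$$\gamma\|Gv_k-g\|^2+\langle g,v_k-q\rangle\le\langle Gv_k,v_k-q_k\rangle\le\varepsilon/k.$$
Since $\langle g,v-q\rangle\ge0$, it follows that $Gv_k\to g$ and $\langle g,v-q\rangle=0$. Then $\langle Gv_k,v_k-v\rangle\to0$, and $(S_+)$ gives $v_k\to v$. Consequently $Gv=g$, and $\langle Gv,w-v\rangle=\langle g,w-q\rangle\ge0$ for all $w\in F$. So $v\in\Gamma$, a contradiction. This proves (11).

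Now put $q_n=\operatorname{proj}_\Gamma w_n$, $d_n=\|w_n-q_n\|$, and $t_n=\langle Gw_n,w_n-q_n\rangle$. We have $\gamma\|Gw_n-g\|^2\le t_n+\|g\|d_n$, so
$$t_n\ge-\|g\|d_n,\qquad\|Gw_n\|^2\le2\|g\|^2+\tfrac2\gamma(t_n+\|g\|d_n).$$
For large $n$, (9) therefore gives $d_{n+1}^2\le d_n^2-\beta_n\xi_n$, where
$$\xi_n=\tfrac14D_n(w_n,q_n)+\lambda_nt_n-K_1\zeta_n^2(1+d_n).\tag{12}$$
Here $K_1$ is a constant and $\lambda_n=2\zeta_n-2K_0\zeta_n^2/\gamma\in[\zeta_n,2\zeta_n]$.

If $d_n\ge\varepsilon$, put $K_2=K_1(1+1/\varepsilon)$. By (11), either
$$\xi_n\ge(\delta\zeta_n-K_2\zeta_n^2)d_n\qquad\text{or}\qquad\xi_n\ge(\delta/4-2\|g\|\zeta_n-K_2\zeta_n^2)d_n.$$
In both cases $\xi_n\ge\delta\varepsilon\zeta_n/2$ for large $n$. If $d_n<\varepsilon$, then (12) gives $\xi_n\ge-\varepsilon^2$ for large $n$. Thus, eventually,
$$d_{n+1}^2\le\max\{2\varepsilon^2,\ d_n^2-\delta\varepsilon\alpha_n/2\}.$$
Lemma 4 shows that $d_n\to0$, and (7) gives the remaining assertions. ∎

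If $\varsigma L<\nu$, then $G$ is strongly monotone and $\Gamma$ is a single point. So Theorem 8 contains [1, Theorem 5], whose proof uses the step-size bounds in the form (p1). Weak continuity of $\phi$, the bound $\nu<2\zeta$, and the conditions on step-size increments are not needed.

The auxiliary sequence allows us to drop inverse strong monotonicity.

**Theorem 9.** *Let $0<\kappa\le1$, and let $G$ be monotone and of class $(S_+)$. Assume that there are $\bar q\in F$ and $\mu,K_3>0$ with*
$$\langle Gw,w-\bar q\rangle\ge\mu\|w-\bar q\|^2-K_3,\qquad\forall w\in C.\tag{13}$$
*This is automatic if $C$ is bounded. Then $\Gamma$ is nonempty and compact, $\operatorname{dist}(\phi(x_n),\Gamma)\to0$, and $\operatorname{dist}(x_n,\Omega)\to0$.*

*Proof.* By (13) and Lemma 3, $\Gamma$ is nonempty, closed, and bounded. If $q_k\in\Gamma$ and $q_k\rightharpoonup q$, then $q\in F$ and $\langle Gq_k,q_k-q\rangle\le0$, so $q_k\to q$. Hence $\Gamma$ is compact.

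Put $E_n(q)=\|w_n-q\|^2+\|y_n-q\|^2$ and $r_n=r_n(w_n)$. Expand $\|y_{n+1}-q\|^2$, add (9), and use $\kappa^2\alpha_n^2\le\kappa\alpha_n$. For large $n$ and all $q\in F$, this gives
$$\begin{aligned}E_{n+1}(q)\le{}&E_n(q)-\tfrac\sigma4\beta_nr_n^2-\kappa\alpha_n\|w_n-y_n\|^2\\&-2\alpha_n\langle Gw_n,w_n-q\rangle+K_0\alpha_n\zeta_n\|g_n\|^2.\end{aligned}\tag{14}$$
We have $E_n(\bar q)\le3(\|w_n-\bar q\|^2+\|w_n-y_n\|^2)$ and $\|g_n\|^2=O(1+E_n(\bar q))$. By (13) and (14), there are $c\in(0,1)$ and $K_4$ such that $E_{n+1}(\bar q)\le(1-c\alpha_n)E_n(\bar q)+K_4\alpha_n$ for large $n$. Hence $\{w_n\}$, $\{y_n\}$, and $\{g_n\}$ are bounded.

For every $\delta>0$ there is $K_\delta$ such that
$$\langle Gq,w_n-q\rangle\ge-\delta-K_\delta r_n^2,\qquad n\ge0,\ q\in\Gamma.\tag{15}$$
Otherwise we could find $q_k\to q\in\Gamma$ and $w_{n_k}\rightharpoonup v$ with $r_{n_k}\to0$ and $\langle Gq,v-q\rangle\le-\delta$. This contradicts Lemma 7(c) and (8).

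Set $e_n=\min_{q\in\Gamma}E_n(q)$ and $s_n=\frac\sigma8r_n^2+\kappa\|w_n-y_n\|^2$. Combining (14), (15), monotonicity, and $\zeta_n\to0$, we obtain, for each $\delta>0$ and all large $n$,
$$e_{n+1}\le e_n-\alpha_ns_n+3\delta\alpha_n.$$
Divide the indices into consecutive blocks on which $\sum\alpha_n\in[1,2]$. Group the blocks in threes to form windows $I_k=[N_k,N_{k+1})$. Uniformly for $N_k\le m\le m'\le N_{k+1}$,
$$e_{m'}\le e_m-\sum_{n=m}^{m'-1}\alpha_ns_n+o(1)\qquad(k\to\infty).\tag{16}$$

Put $\Lambda_k=\sum_{n\in I_k}\alpha_ns_n$, and consider a subsequence along which $\Lambda_k\to0$. We show that $e_{N_{k+1}}\to0$ along a further subsequence.

By the Cauchy–Schwarz inequality, $\sum_{I_k}\alpha_n\|w_n-y_n\|\to0$. With $v_k=y_{N_k}$, the last line of (6) then gives
$$\max_{n\in I_k}\|y_n-v_k\|\to0,\qquad\sum_{n\in I_k}\alpha_n\|w_n-v_k\|\to0.\tag{17}$$
Choose $m_k$ in the first block of $I_k$ and $m_k'$ in the third, with $s_{m_k},s_{m'_k}\le\Lambda_k$. At both indices, $w_n$ and $y_n$ are within $o(1)$ of $v_k$, and $r_n\to0$. Pass to a subsequence with $v_k\rightharpoonup v$. By Lemma 7(c), $v\in F$.

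For fixed $q\in F$, we have $E_{m_k}(q)-E_{m_k'}(q)\to0$. Summing (14) therefore gives
$$\sum_{n=m_k}^{m_k'-1}\alpha_n\langle Gw_n,w_n-q\rangle\le o(1).$$
The weights in this sum total between $1$ and $6$. By (17) and Lipschitz continuity, $\limsup\langle Gv_k,v_k-q\rangle\le0$. Taking $q=v$ yields $v_k\to v$ by $(S_+)$. Taking arbitrary $q\in F$ then yields $v\in\Gamma$. Thus $e_{m_k}\to0$, and (16) gives $e_{N_{k+1}}\to0$.

It follows that for every $\varepsilon>0$ there is $\delta>0$ such that, for large $k$, either $e_{N_{k+1}}\le\varepsilon$ or $\Lambda_k\ge2\delta$. By (16), $e_{N_{k+1}}\le\max\{\varepsilon,e_{N_k}-\delta\}$ for large $k$. Lemma 4 gives $e_{N_k}\to0$, and (16) gives $e_n\to0$. An application of (7) finishes the proof. ∎

We turn to necessity. Fix $C,\phi,\varrho,\varsigma$ and the constants $\zeta,\eta$. An **instance** consists of data $A,B,\theta$ satisfying the standing assumptions and a vector $b\in H$. The term $\varsigma\varrho$ is replaced by $\varsigma\varrho+b$, so that $G$ becomes $G_b=G-b$. We require the resulting set $\Gamma$ to be nonempty and bounded.

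A **method** knows the fixed objects and $b$. It learns about $A,B,\theta$ through exact values of $A$, $B$, $\theta$, and $R_\tau$ at adaptively chosen arguments. It produces $x_0,x_1,\dots\in C$, making finitely many evaluations before each output. No continuity, memory, or span restriction is imposed.

A method may depend on a random seed, provided its queries and outputs are measurable on each instance. Convergence is then understood almost surely. Since $\phi$ is a known bijection, we describe queries and outputs in the variable $w=\phi(x)$.

Let $K\subset C$ be bounded, closed, convex, and separable, and let $F_0\subset K$ be nonempty, compact, and convex. For a point or segment $J\subset K$, write $Q(J)$ for the convex hull of $F_0$ and $J$. Call a nondegenerate closed segment $J\subset K\setminus F_0$ *transversal* if $Q(z)\cap Q(z')=F_0$ for all distinct $z,z'\in J$.

**Lemma 10.** *Let $G$ be monotone, and fix $b$ and a method. Let $Z_j\subset K$ and open sets $W_j\subset H$, $j\ge1$, satisfy the following.*

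(h1) *For each $j$, every weakly open convex set containing $F_0$ contains a transversal segment lying in $Z_j$.*

(h2) *On every instance with this $b$ and with $F=Q(z)$, $z\in Z_j$, we have $\Pr\{w_n\in W_j\}\to1$ as $n\to\infty$.*

*Then there are an instance with this $b$ and $F=F_0$, and indices $n_1<n_2<\cdots$, such that almost surely $w_{n_j}\in W_j$ for all large $j$.*

*Proof.* We take $A=0$ and $\theta=0$, and construct $B$.

*Step 1: the operators.* A *system* is a finite or countable family of terms $\varepsilon_i\operatorname{dist}(\cdot,K_i)^2$ with weights $0<\varepsilon_i\le1$. One $K_i$ is $K$, and the others are closed half-spaces containing $F_0$ in their interiors. We denote a system by its supremum $h$.

The zero set $\operatorname{zer}h=\bigcap K_i$ lies between $F_0$ and $K$, and $0\le h\le\operatorname{dist}(\cdot,\operatorname{zer}h)^2$. So $h$ is convex and continuous, and $\partial h=\{0\}$ on $\operatorname{zer}h$. Put
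$$B=\zeta^{-1}(I-\operatorname{prox}_h)\circ\phi.$$
This mapping is $\zeta$-inverse strongly $\phi$-monotone, and $F=\operatorname{zer}h$. Indeed, if $x$ solves (1) and $q\in\operatorname{zer}h$, then $\zeta\|Bx\|^2\le\langle Bx,\phi(x)-q\rangle\le0$. The reverse inclusion is immediate. By Lemma 3, every system defines an instance.

*Step 2: queries that cannot detect small terms.* Call $p$ *$\varepsilon$-safe* for $h$ if either $p\in F_0$, or $u=\operatorname{prox}_hp$ satisfies $h(u)>\varepsilon\operatorname{dist}(u,F_0)^2$.

If $p\notin\operatorname{zer}h$, then $h(u)>0$, since otherwise $p-u\in\partial h(u)=\{0\}$. Thus every point outside $\operatorname{zer}h\setminus F_0$ is $\varepsilon$-safe for all small $\varepsilon$.

Adding or deleting half-space terms of weight at most $\varepsilon$ does not change the answer at an $\varepsilon$-safe point $p$. This is clear for $p\in F_0$. Otherwise these terms are at most $\varepsilon\operatorname{dist}(\cdot,F_0)^2$, which is less than $h$ near $u$. The function is then unchanged near $u$, so by convexity $u$ remains the proximal point.

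*Step 3: cuts.* For a compact convex $Q\supset F_0$ and $d\notin Q$, let $\Pi(d,Q)$ be the half-space of points at least as close to $\operatorname{proj}_Qd$ as to $d$. It contains $Q$ in its interior, and its distance from $d$ is $\frac12\operatorname{dist}(d,Q)$.

Fix a sequence $\{d_t\}$ in which each point of a countable dense subset of $K\setminus F_0$ occurs infinitely often. Suppose that compact convex sets $Q_t\supset F_0$ converge to a compact set $Q$ in Hausdorff distance. Then
$$\text{each }w\in K\setminus Q\text{ lies outside some }\Pi(d_t,Q_t).\tag{18}$$
To see this, put $\delta=\operatorname{dist}(w,Q)$ and choose a large $t$ with $\|d_t-w\|<\delta/4$ and $\operatorname{dist}(d_t,Q_t)>\delta/2$.

*Step 4: induction.* Start with $h_0=\operatorname{dist}(\cdot,K)^2$, $\varepsilon_0=1$, and $n_0=0$. Suppose that a finite system $h_{j-1}$ and numbers $\varepsilon_{j-1},n_{j-1}$ have been chosen. By (h1), there is a transversal segment $J\subset Z_j$ lying in the interiors of all half-spaces of $h_{j-1}$.

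For $z\in J$, choose closed dyadic subsegments $J_t(z)\ni z$ of relative length $2^{-t}$. Form $h^z$ by adding to $h_{j-1}$ the terms
$$2^{-t}\varepsilon_{j-1}\operatorname{dist}\big(\cdot,\Pi(d_t,Q(J_t(z)))\big)^2,\qquad t\ge1,\quad d_t\notin Q(J_t(z)).$$
By (18), $\operatorname{zer}h^z=Q(z)$. Let $h^z_t$ be the truncation that keeps only the added terms of index at most $t$.

As $z$ and $t$ vary, there are only countably many truncations. The method makes countably many random queries on them. For each such query $p$, the events $\{p\in Q(z)\setminus F_0\}$, $z\in J$, are pairwise disjoint. Hence we can fix $z\in J$ for which this event has probability zero for every one of these queries.

Almost surely, the run on $h^z$ never queries $Q(z)\setminus F_0$. Indeed, by Step 2, the run up to a first such query would also occur on $h^z_t$ for large $t$.

By (h2), choose $n_j>n_{j-1}$ such that $\Pr\{w_{n_j}\in W_j\}>1-2^{-j-1}$ on $h^z$. Next choose $t$ large and put $\varepsilon_j=2^{-t}\varepsilon_{j-1}$. By Step 2, we can arrange that, with probability greater than $1-2^{-j-1}$, all queries preceding output $n_j$ are $\varepsilon_j$-safe for $h^z$. Let $h_j$ consist of $h^z_t$ and the term $\varepsilon_j\operatorname{dist}(\cdot,\Pi(d_j,F_0))^2$.

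*Step 5: the limit.* Let $h$ be the union of the systems $h_j$. By (18), $\operatorname{zer}h=F_0$. The system $h$ differs from the system $h^z$ of stage $j$ only in half-space terms of weight at most $\varepsilon_j$. By Step 2, the run on $h$ satisfies $\Pr\{w_{n_j}\in W_j\}>1-2^{-j}$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 11.** *Let $G$ be monotone.*

(a) *Suppose that $G$ is not of class $(S_+)$. Then there are vectors $b$ of arbitrarily small norm such that no method makes $\phi(x_n)$ converge strongly to $\Gamma$ on all instances with this $b$ for which $\Gamma$ is a single point.*

(b) *Suppose that $G$ is not strictly monotone and $\dim C\ge3$. Then there is $b$ such that no method makes $\phi(x_n)$ converge, even weakly, to a point of $\Gamma$ on all instances with this $b$.*

*Proof.* In each case we choose $K$, $F_0$, $b$, and $W_j$. We let $Z_j$ be the set of $z\in K\cap W_j$ such that
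$$\langle G_bz,w-z\rangle>0,\qquad\forall w\in F_0.\tag{19}$$
For such $z$ and every $w\in Q(z)\setminus\{z\}$, monotonicity gives $\langle G_bw,w-z\rangle\ge\langle G_bz,w-z\rangle>0$. Hence $F=Q(z)$ implies $\Gamma=\{z\}$. The sets $W_j$ will be open in (a) and weakly open in (b). So a method with the stated convergence property satisfies (h2).

(a) There are $v_k\rightharpoonup q$ in $C$ and $\delta>0$ such that $e_k=v_k-q$ satisfies $\|e_k\|\ge\delta$ and $\limsup\langle Gv_k,e_k\rangle\le0$. After passing to a subsequence,
$$\langle Gv_k,e_k\rangle\le4^{-k},\qquad|\langle e_i,e_k\rangle|\le4^{-k}\delta^2\quad(1\le i<k).$$
For any $s>0$, put $b=s\sum_{i\ge1}2^{-i}e_i$. For large $k$,
$$\langle G_bv_k,q-v_k\rangle\ge s\delta^2(2^{-k}-4^{-k})-4^{-k}>0.$$
Let $K$ be the closed convex hull of the $v_k$, let $F_0=\{q\}$, and let $W_j=\{w:\|w-q\|>\delta/2\}$.

A weakly open set containing $q$ contains $v_k$ for large $k$. By continuity, a short initial piece of $[v_k,v_{k+1}]$ lies both in that set and in $Z_j$. This piece is transversal, because $e_k$ and $e_{k+1}$ are linearly independent. Thus (h1) holds. Lemma 10 gives an instance with $\Gamma=F=\{q\}$ on which $w_n$ does not converge to $q$, a contradiction.

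(b) Choose $p_0\ne p_1$ in $C$ with $\langle Gp_1-Gp_0,e\rangle=0$, where $e=p_1-p_0$. Put $F_0=[p_0,p_1]$. By monotonicity,
$$\langle Gm-Gp_0,e\rangle=0,\qquad\forall m\in F_0.\tag{20}$$
Choose $p_2,p_3\in C$ so that the four points are affinely independent, and let $K$ be their convex hull. Take $a\in H$ with $\langle a,e\rangle=0$ and $\langle a,p_2-p_0\rangle=\langle a,p_3-p_0\rangle=1$. Let $\ell$ be a Lipschitz constant of $G$, and put
$$R=\operatorname{diam}K,\qquad b=Gp_0+(2\ell R^2+1)a.$$
Consider $z=(1-t)m+tp$ with $m\in F_0$, $p\in[p_2,p_3]$, and $0<t\le1$. Then $\|z-m\|\le tR$. For $w\in F_0$, (20) gives
$$\langle G_bz,w-z\rangle=\langle Gz-Gm,w-z\rangle+\langle Gm-Gp_0,m-z\rangle+(2\ell R^2+1)t\ge t.$$
So (19) holds for every such $z$.

Let $W_j=\{w:\langle w-p_0,e\rangle<\|e\|^2/3\}$ for odd $j$, and $W_j=\{w:\langle w-p_0,e\rangle>2\|e\|^2/3\}$ for even $j$. Take $m=p_0$ or $m=p_1$, respectively, and put $J=(1-t)m+t[p_2,p_3]$.

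The triangles $Q(z)$, $z\in J$, lie in distinct planes through $F_0$, so $J$ is transversal. For small $t$, it lies in $W_j$ and in any given weakly open set containing $F_0$. Thus (h1) holds. Lemma 10 gives an instance on which $\langle w_n,e\rangle$ has no limit, a contradiction. ∎

We can now state the exact condition, with no boundedness assumption on $C$.

**Theorem 12.** *Let $G$ be monotone.*

(a) *There is a method with $\operatorname{dist}(\phi(x_n),\Gamma)\to0$ on every instance if and only if $G$ is of class $(S_+)$.*

(b) *Let $\dim C\ge3$. There is a method for which $\phi(x_n)$ converges strongly to a point of $\Gamma$ on every instance if and only if $G$ is strictly monotone and of class $(S_+)$.*

*Whenever such a method exists, Algorithm 6 is one in each of two cases: $\kappa=0$ and $G$ is inverse strongly monotone; or $\kappa>0$ and $C$ is bounded.*

*Proof.* Necessity is Theorem 11. The properties of $G$ in question are unchanged by constant shifts, and strict monotonicity makes $\Gamma$ a single point. So the last assertion follows from Theorems 8 and 9. It remains to prove sufficiency in (a) for arbitrary $C$.

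Let $P_k$ be the projection onto the ball $X_k=\{w:\|w\|\le k\}$, and put $G^k=G_b+I-P_k$. This mapping is monotone and Lipschitz. It is of class $(S_+)$, because monotonicity of $I-P_k$ gives $\liminf_i\langle v_i-P_kv_i,v_i-v\rangle\ge0$ whenever $v_i\rightharpoonup v$. It also satisfies (13), since for $q\in F$
$$\langle G^kw,w-q\rangle\ge\|w-q\|^2-(\|G_bq\|+\|q\|+k)\|w-q\|.$$
Run Algorithm 6 with $\kappa=1$ and with $G^k$ in place of $G$. By Theorem 9, its iterates $w_n^k$ approach the corresponding compact solution set $\Gamma^k$. Since $G^k=G_b$ on $C\cap X_k$, we have $\Gamma^k\cap X_k=\Gamma\cap X_k$.

At time $n$, output $w_n^k$ for the least $k\in\{1,\dots,n\}$ such that $w_n^k\in X_k$. If there is no such $k$, output a fixed point of $C$ chosen in advance. Each output uses finitely many evaluations.

Choose $k^*$ with $\Gamma\subset X_{k^*-1}$. For $v\in\Gamma^{k^*}$ and $q\in\Gamma$,
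$$0\ge\langle G^{k^*}v,v-q\rangle\ge\langle G_bq,v-q\rangle+\|v-P_{k^*}v\|^2.$$
Hence $v\in X_{k^*}$, so $\Gamma^{k^*}=\Gamma$. The selected index is therefore eventually at most $k^*$. Every subsequence of the outputs has a further subsequence with a constant index $k$ that converges to a point of $\Gamma^k\cap X_k\subset\Gamma$. This proves (a). ∎

**Corollary 13.** *Suppose that $\varsigma L\le\nu$, $\dim C\ge3$, and $\phi$ is norm continuous. The following are equivalent.*

(a) *On every instance, the algorithm of [1] converges strongly to a solution of (2).*

(b) *There is a method that converges strongly to a solution of (2) on every instance.*

(c) *The mapping $\phi-\varsigma\varrho$ is injective, and its inverse is continuous on its range.*

*Proof.* By (7), $\phi$ is a homeomorphism of $C$. Also $\phi-\varsigma\varrho=G\circ\phi$, and $G$ is inverse strongly monotone. Apply Lemma 5 and Theorem 12. ∎

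**Example 14.** Let $C=H=\ell^2$, $\phi=I$, $\varsigma=1$, and
$$\varrho(w)_k=(1-1/k)\min\{\max\{w_k-1,0\},1\}.$$
This mapping is nonexpansive. The mapping $G$ acts on each coordinate by an increasing bijection that is the identity on $(-\infty,1]$. Near any given point, only a fixed finite set of coordinates can exceed $1$, so $G^{-1}$ is continuous. Since $\|\varrho(w)\|\le\|w\|/2$, Lemma 3 shows that (2) is solvable whenever $\Delta\ne\emptyset$. Theorem 8 therefore gives strong convergence for all such data.

However, the unit vectors $e_k$ satisfy $\langle G(2e_k)-G(e_k),e_k\rangle=1/k$. Thus $G$ is not uniformly monotone even on bounded sets, and the results of [1, 4–6] do not apply.

**Remark 15.** Take $C=H$, $\phi=I$, and $\varsigma\varrho=I$, so that $\varsigma L=\nu$ and $G=0$. By Theorem 11, no method converges on all instances, already in $\mathbb R^3$. In $\ell^2$, none converges strongly even on all uniquely solvable instances. Hence the additional hypotheses of convergence theorems such as those in [7–9] cannot simply be removed by changing the algorithm.

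**Remark 16.** Monotonicity is forced if, as in [1], the solution of (2) is to be unique for all data and shifts. Suppose that $p\ne q$ and $\langle Gp-Gq,p-q\rangle\le0$. Take $A=0$, $\theta=0$, $B=\zeta^{-1}(I-\operatorname{proj}_{[p,q]})\circ\phi$, and $b=Gp$. Then $F=[p,q]$, and both endpoints belong to $\Gamma$.

We do not settle Theorem 12(b) for $\dim C\le2$. Nor do we decide whether $\kappa=0$ suffices in Theorem 9 when $G$ is strictly monotone.

## References

[1] X. Pan, S. M. Kang, and Y. C. Kwun, "Iterative computation for solving the variational inequality and the generalized equilibrium problem," *Journal of Applied Mathematics*, Article ID 478172, 2014.

[2] Y. Yao, R. Chen, and Y.-C. Liou, "Affine algorithms for the split variational inequality and equilibrium problems," *Fixed Point Theory and Applications*, article 140, 2013.

[3] F. E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, American Mathematical Society, 1976.

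[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[5] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[6] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[7] P.-E. Maingé and A. Moudafi, "Strong convergence of an iterative method for hierarchical fixed-point problems," *Pacific Journal of Optimization*, vol. 3, pp. 529–538, 2007.

[8] G. Marino and H.-K. Xu, "Explicit hierarchical fixed point approach to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 149, pp. 61–78, 2011.

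[9] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, "Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities," *SIAM Journal on Optimization*, vol. 21, pp. 1251–1274, 2011.

[10] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[11] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[12] I. Yamada and N. Ogura, "Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings," *Numerical Functional Analysis and Optimization*, vol. 25, pp. 619–655, 2004.

[13] L. Lampariello, G. Priori, and S. Sagratella, "On the solution of monotone nested variational inequalities," *Mathematical Methods of Operations Research*, vol. 96, pp. 421–446, 2022.

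[14] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[15] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[16] P. You and E. Mallada, "Saddle flow dynamics: observable certificates and separable regularization," in *Proceedings of the American Control Conference*, 2021.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

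[20] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[21] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.
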